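\documentclass[a4paper,12pt,reqno]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Ironing in Multi-Unit Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study revenue-maximizing dominant-strategy auctions of $Q$ identical units to bidders with independent, one-dimensional, finitely supported types and single-crossing valuations. Ironing across types and quantities jointly handles virtual values of any shape: if each bidder may buy at most $k$ units, it earns at least a share $1-(k-1)/Q$ of the optimal deterministic revenue. The main result is that no efficient procedure is exact. When the numbers of bidders and units are unbounded and purchases are not capped, deciding whether a revenue target can be met is EXP-complete with lotteries and NEXP-complete without them, and no polynomial-time algorithm can run an optimal auction. This holds with diminishing marginal values and quasi-concave virtual values, either with three types per bidder or with ex ante identical bidders.
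\end{abstract}

\section{Introduction}

This paper asks how far ironing can be extended in auctions. \citet{myerson} finds the optimal auction for independent, possibly irregular, type distributions when utility is linear in the allocation. \citet{mr} find it for bidders with downward-sloping demand for a homogeneous good, under regularity conditions that keep the monotonicity constraint slack. With a single agent, non-linear utility and irregular distributions can be handled together. \citet{toikka} irons concave virtual values, and \citet{augias} extends his method to a class between the concave and quasi-concave ones. \citet{tokarski} treats quasi-concave virtual values by truncating a piecewise monotone relaxed solution, and allows discrete allocations. These results suggest that concavity is dispensable, and that some form of ironing should deliver the optimal auction whenever types are independent and one-dimensional.

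I show that, for dominant-strategy auctions with finitely many types, this holds approximately when bidders are small but fails as an exact statement. Theorem \ref{th:iron} irons marginal virtual values across types and quantities at once. This solves the deterministic single-agent problem without any shape restriction. With $Q$ units and a cap of $k$ units per bidder, it loses at most a share $(k-1)/Q$ of the optimal deterministic revenue.

Theorem \ref{th:hard} is the main result. With unboundedly many bidders and units and no cap, the seller's problem is EXP-complete if she can use lotteries and NEXP-complete if she cannot. Even finding an optimal auction's allocation at one given profile of bids is EXP-hard. Since $\mathrm{P}\ne\mathrm{EXP}$ is a theorem, this rules out every polynomial-time generalization of Myerson's auction to this model, whether it transforms virtual values or the relaxed solution, without relying on any conjecture. The hard instances have private values, strict single crossing, diminishing marginal values and quasi-concave virtual values. They can be taken to have three types per bidder or, alternatively, identical bidders. Theorem \ref{th:easy} shows how close they are to tractable ones. An optimal deterministic auction is easy to run with concave virtual values, with two types per bidder, or with two bidders, while three bidders make the deterministic problem NP-complete.

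The closest hardness results use multidimensional types \citep{ddt,llw} or correlated bidders \citep{pp}, and establish \#P- or NP-hardness. Neither feature is present here. \citet{bdr} study single-crossing multi-unit auctions with the objective of welfare. The solution concept matters: \citet{cdw13} reduce near-optimal \emph{Bayesian} design to maximizing virtual welfare, which here is a simple dynamic program.

The proofs borrow several ideas. The single-agent part of Theorem \ref{th:iron} applies standard properties of isotonic regression \citep{bbbb} after a lifting like that of \citet{bach}; \citet{bgs} iron across several type dimensions. Theorem \ref{th:hard} draws on the hardness of games in which teammates have different information \citep{pr,bfl} and of their no-signaling relaxations \citep{krr}, and on revenue bounds given by flows on incentive constraints \citep{cdw16}. \citet{aggarwal} used hat-guessing games to derandomize auctions. What is new is that such games can be embedded in the one-dimensional independent private values model.

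\section{Problem}

A seller has $Q$ identical units and faces $n$ bidders. An allocation $x\in\{0,\dots,k\}^n$ is feasible if $\sum_i x_i\le Q$. Here $1\le k\le Q$, and $k=Q$ means there is no cap. Bidder $i$ has a private type $\theta_i$, drawn independently from finitely many values $1,2,\dots$ with probabilities $f_i>0$. His payoff from buying $x$ units for $p$ is $u_i(x,\theta_i)-p$, where $u_i(0,\cdot)=0$. I write $\Delta g(x)=g(x)-g(x-1)$ for differences in quantity.

\begin{assumption}\label{ass}
The marginal value $\Delta u_i(x,t)$ is positive, strictly increasing in the type $t$, and strictly decreasing in the quantity $x$.
\end{assumption}

An \textbf{auction} maps each profile of reports to payments and a lottery over feasible allocations. Whatever the others report, truth-telling must maximize each bidder's expected payoff and make it non-negative. An auction is \textbf{deterministic} if it uses no lotteries. The virtual value is
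\[
J_i(x,t)=u_i(x,t)-\frac{\Pr(\theta_i>t)}{f_i(t)}\bigl[u_i(x,t+1)-u_i(x,t)\bigr],
\]
where the second term is zero for the highest type. By the usual argument, a deterministic allocation rule can be implemented if and only if each $x_i(\theta)$ is non-decreasing in $\theta_i$. The best payments leave the lowest type no rent and make adjacent downward constraints bind. They raise
\begin{equation}\label{eq:rev}
\E\sum_i J_i(x_i(\theta),\theta_i).
\end{equation}
An \textbf{instance} gives $Q$ and lists all the rational numbers $u_i(x,t)$ and $f_i(t)$. Since valuations are listed unit by unit, any sum $\sum_i g_i(x_i)$ can be maximized over feasible allocations in polynomial time by dynamic programming.

\section{Ironing arbitrary virtual values}

I first describe what ironing can achieve without concavity. Fix a bidder and drop his index. Let $\mathcal C$ be the cone of functions $g(j,t)$, $j\in\{1,\dots,k\}$, that are non-increasing in $j$ and non-decreasing in $t$. Let $\bar\phi$ be the projection of $\phi=\Delta J$ onto $\mathcal C$ under the inner product $\ip{g}{g'}=\sum_{j,t}f(t)g(j,t)g'(j,t)$. Define
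\[
\bar J(x,t)=\sum_{j\le x}\bar\phi(j,t),\qquad \xi_c(t)=\#\{j:\bar\phi(j,t)\ge c\}.
\]
The \textbf{ironed auction} ranks all bidder--unit pairs $(i,j)$ by their scores $\bar\phi_i(j,\theta_i)$, breaking ties in favor of lower $i$ and then lower $j$. It awards bidder $i$ his $j$th unit if its score is positive and at most $Q-k$ pairs of \emph{other} bidders rank above it.

\begin{theorem}\label{th:iron}
Under Assumption \ref{ass}:
\begin{enumerate}
\item[(a)] For every marginal cost $c$, the rule $\xi_c$ maximizes $\E[J(\xi(\theta),\theta)-c\,\xi(\theta)]$ over non-decreasing single-agent rules $\xi$.
\item[(b)] The ironed auction is feasible and implementable. It earns at least $1-(k-1)/Q$ times the revenue of any deterministic auction.
\end{enumerate}
\end{theorem}

For $k=1$, this is Myerson's auction. In general, the ironed virtual value is exact against every \emph{linear} opportunity cost, and the auction sets aside enough units to offer each bidder such a cost.

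\paragraph{Proof of Theorem \ref{th:iron}.} Both parts follow from one lemma.

\begin{lemma}\label{lem:proj}
If $\xi$ is non-decreasing, then $\E J(\xi(\theta),\theta)\le\E\bar J(\xi(\theta),\theta)$. Equality holds for every $\xi_c$.
\end{lemma}
\begin{proof}
The left side minus the right side is $\ip{\phi-\bar\phi}{\one_\xi}$, where $\one_\xi(j,t)=\one[j\le\xi(t)]$. The projection satisfies $\ip{\phi-\bar\phi}{g-\bar\phi}\le0$ for all $g\in\mathcal C$. Taking $g=\bar\phi+\one_\xi$ gives the inequality. If $h$ is $1$-Lipschitz, both $\bar\phi+h(\bar\phi)$ and $\bar\phi-h(\bar\phi)$ lie in $\mathcal C$, so $\ip{\phi-\bar\phi}{h(\bar\phi)}=0$. Scaling and taking bounded pointwise limits extends this to $h=\one_{[c,\infty)}$, for which $h(\bar\phi)=\one_{\xi_c}$.
\end{proof}

The rule $\xi_c$ is non-decreasing and maximizes $\bar J(x,t)-cx$ for each $t$. This and Lemma \ref{lem:proj} give (a).\footnote{Part (a) uses no property of $J$. The same proof, with the projection taken in $L^2$, applies when types and allocations range over $[0,1]$ and $J(x,t)=\int_0^x\phi(y,t)\,dy$ with $\phi$ square-integrable.}

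For (b), consider the lowest-ranked pair that is awarded. Its owner gets at most $k$ units and the others get at most $Q-k$, so the allocation is feasible. Given $\theta_{-i}$, whether $(i,j)$ is awarded depends only on its score, and monotonically so. Bidder $i$ therefore faces a rule $\xi_c$, with $c$ depending on $\theta_{-i}$. So the auction is implementable and, by Lemma \ref{lem:proj}, earns the expected sum of the awarded scores. These include every positive score among the $Q-k+1$ highest. By the same lemma, no deterministic auction earns more than the expected sum of the positive scores among the $Q$ highest. The first sum is at least $(Q-k+1)/Q$ times the second. \qed

\section{Intractability of the optimal auction}

I now turn to exact optimality. EXP and NEXP are the classes of problems decidable in deterministic and non-deterministic exponential time. Bidders are \textbf{identical} if they share the same $u_i$ and $f_i$.

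\begin{theorem}\label{th:hard}
Consider instances satisfying Assumption \ref{ass} in which $k=Q$, each bidder's types are equally likely, and every $J_i(\cdot,t)$ is strictly increasing, hence quasi-concave. Restrict further either to three types per bidder or to identical bidders. In each of these two classes:
\begin{enumerate}
\item[(a)] Deciding whether some deterministic auction earns at least a given amount is NEXP-complete.
\item[(b)] Deciding whether some auction earns at least a given amount is EXP-complete.
\item[(c)] Given an instance and a profile of reports, it is EXP-hard to find an allocation that some optimal auction selects with positive probability at that profile. The same holds for optimal deterministic auctions. Hence no polynomial-time algorithm performs either task.
\end{enumerate}
\end{theorem}

Each of these bidders would be trivial to screen alone, as his relaxed solution gives every type all $Q$ units. In an auction, however, units have an opportunity cost, and subtracting it destroys quasi-concavity. The seller may then want to give each type only certain quantities, and these must add up to the supply at every profile. Incentive constraints link the choices across profiles. I show that the resulting system can simulate a circuit of exponential size.

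The theorem concerns exact optima, and the revenue at stake in the reduction may be exponentially small. The number of units grows polynomially with the input of the reduction. I do not settle the case of a fixed cap $k\ge2$.

\paragraph{Proof of Theorem \ref{th:hard}.} Problem (b) is a linear program of exponential size, so it is in EXP. Problem (a) is in NEXP, since one can guess the allocation rule, check it, and evaluate \eqref{eq:rev}. For hardness, I use an intermediate problem.

\begin{definition}
A \textbf{puzzle} consists of a supply $Q$ and, for each of $n$ bidders, types $1,\dots,m_i$, a partition of these types into intervals of size at least two, called \textbf{groups}, and sets $X_i(t)\subseteq\{1,\dots,Q\}$ of \textbf{admissible} quantities. Given a \textbf{test} $\kappa_{iG}:\{0,\dots,Q\}\to\mathbb R$ for each bidder $i$ and group $G$, a \textbf{solution} assigns to each profile $\theta$ a lottery over allocations such that:
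\begin{enumerate}
\item[(S1)] with probability one, $\sum_i x_i=Q$ and $x_i\in X_i(\theta_i)$ for all $i$;
\item[(S2)] for all $i$, $G$ and $\theta_{-i}$, the expectation of $\kappa_{iG}(x_i)$ is the same for every $\theta_i\in G$.
\end{enumerate}
A solution is \textbf{monotone} if it is deterministic and each $x_i$ is non-decreasing in $\theta_i$. It is \textbf{ordered} if, given $\theta_{-i}$, no quantity that $i$ can get in one group exceeds a quantity he can get in a higher group.
\end{definition}

\textbf{From puzzles to auctions.} Call the puzzle's types \emph{ordinary}. Give each bidder one more type, $\top=m_i+1$, and make his types equally likely. Let $B=40(1+\max_i m_i)^2$ and $K(x)=B\sum_{j=1}^x(Q+1-j)$. For a constant $\lambda>0$, define
\[
\Phi_i(x,t)=\lambda x+\one[x\in X_i(t)]\quad(t\le m_i),\qquad \Phi_i(x,\top)=\lambda x+K(x).
\]
At a profile of ordinary types, $\sum_i\Phi_i(x_i,\theta_i)\le\lambda Q+n$, with equality exactly when (S1) holds. At any other profile, the sum is maximized by splitting all $Q$ units as evenly as possible among the bidders of type $\top$, because $K$ is concave and $\Delta K>1$. Call this the \emph{even split}. Let $W$ be the expectation of these pointwise bounds. It can be computed in polynomial time from the distribution of the number of bidders of type $\top$.

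I construct valuations in two ways. In both, a bidder with $m$ ordinary types has
\begin{equation}\label{eq:form}
u(x,t)=\lambda x+\alpha_tK(x)+e(x,t),\qquad -1\le e\le2,\qquad \alpha_1,\ \alpha_{t+1}-\alpha_t\ge\frac1{5(m+1)^2},
\end{equation}
where $e(0,t)=0$ and neither $\alpha$ nor $e$ depends on $\lambda$. This implies Assumption \ref{ass}. Indeed, $\alpha_t\Delta K(x)$ is at least $8$, rises by at least $8$ with each step in $t$, and falls by at least $8$ with each step in $x$, while $|\Delta e|\le3$. Virtual values depend on $\lambda$ only through the term $\lambda x$. I take $\lambda$ to be the least positive integer that makes all of them strictly increasing in $x$. Both constructions take time polynomial in $Q$ and the size of the puzzle's data, and give identical valuations to bidders with identical data.

\begin{lemma}\label{lem:det}
Take a puzzle and non-decreasing tests with rational values in $[0,1]$ that vanish at $0$. There are valuations of the form \eqref{eq:form} under which no deterministic auction earns more than $W$. Any deterministic auction earning $W$ restricts to a monotone solution on ordinary profiles, and any monotone solution extends to a deterministic auction earning $W$.
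\end{lemma}
\begin{proof}
Set $J_i(\cdot,\top)=\Phi_i(\cdot,\top)$ and, for $t$ in group $G$,
\[
J_i(x,t)=\Phi_i(x,t)+\kappa_{iG}(x)\bigl(\one[t=\min G]-\one[t=\max G]\bigr).
\]
Let $u_i(\cdot,t)$ be the average of $J_i(\cdot,t')$ over $t'\ge t$. As types are equally likely, the virtual value of $u_i$ is $J_i$. Moreover, \eqref{eq:form} holds with $\alpha_t=1/(m_i+2-t)$. By \eqref{eq:rev}, a non-decreasing rule earns
\[
\E\sum_i\Phi_i(x_i(\theta),\theta_i)-\sum_{i,G}\frac{\E\bigl[\kappa_{iG}(x_i(\max G,\theta_{-i}))-\kappa_{iG}(x_i(\min G,\theta_{-i}))\bigr]}{m_i+1}.
\]
Every difference in brackets is non-negative. So revenue is at most $W$, and equality forces (S1) and (S2).

Conversely, extend a monotone solution by the even split. If another bidder has type $\top$, bidder $i$ gets nothing at all of his ordinary types. If not, he gets $Q$ at type $\top$. The extended rule is thus non-decreasing, all the differences vanish, and revenue is $W$.
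\end{proof}

With lotteries, monotonicity is no longer necessary for implementation, so this argument does not apply. I obtain (S2) instead from a binding non-local incentive constraint.

\begin{lemma}\label{lem:lot}
Take a puzzle whose groups all have size two. There are valuations of the form \eqref{eq:form} and strictly increasing tests under which no auction earns more than $W$. Any auction earning $W$ restricts to a solution on ordinary profiles, and any ordered solution extends to an auction earning $W$.
\end{lemma}
\begin{proof}
Fix a bidder and write $u_t=u(\cdot,t)$ and $\Phi_t=\Phi(\cdot,t)$. For a group $\{L,H\}$ with $H=L+1$, let $T=H+1$ and let $\nu\ge1$ be the number of types above $H$. Starting from $u_\top=\Phi_\top$ and moving down, set
\[
u_H=\frac{\Phi_H+(\nu-\frac13)u_T}{\nu+\frac23},\qquad u_L=\frac{\Phi_L+\Phi_H+\nu u_T}{\nu+2},\qquad \kappa=u_T-u_H.
\]
Each $u_t$ is a convex combination of the functions $\Phi_{t'}$, so $0\le e\le 1$. By induction, $\alpha_T=1/\nu$ and $\alpha_L=1/(\nu+2)$, and
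\[
\alpha_T-\alpha_H=\frac{3}{\nu(3\nu+2)},\qquad \alpha_H-\alpha_L=\frac{3\nu-2}{\nu(\nu+2)(3\nu+2)}\ge\frac1{5\nu(\nu+2)}.
\]
Since $\nu+2\le m+1$, this gives \eqref{eq:form}. In particular, the test $\kappa$ is strictly increasing. The definitions also give
\begin{gather}
u_H-\Phi_H=(\nu-\tfrac13)(u_T-u_H),\qquad u_L-\Phi_L=\tfrac13(u_T-u_L)+(\nu+\tfrac23)(u_H-u_L),\label{eq:flow}\\
(\nu+2)(u_H-u_L)=\Phi_H-\Phi_L+(\nu-\tfrac23)\kappa.\label{eq:up}
\end{gather}

Fix the others' reports. Let type $t$ get the lottery $q_t$ over quantities, pay $p_t$, and obtain $U_t=u_t\cdot q_t-p_t$, where the dot denotes expectation. The slack in the constraint that $t$ not imitate $t'$ is
\[
\sigma(t,t')=U_t-U_{t'}-(u_t-u_{t'})\cdot q_{t'}.
\]
Expanding, and using \eqref{eq:flow} for the second identity, yields
\begin{equation}\label{eq:cycle}
\sigma(T,L)-\sigma(T,H)-\sigma(H,L)=\kappa\cdot(q_H-q_L)
\end{equation}
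and
\[
p_L+p_H=\Phi_L\cdot q_L+\Phi_H\cdot q_H+\nu U_T-(\nu+2)U_L-S_{\{L,H\}},
\]
where $S_{\{L,H\}}=(\nu-\frac13)\sigma(T,H)+\frac13\sigma(T,L)+(\nu+\frac23)\sigma(H,L)$. Sum over groups and add $p_\top=\Phi_\top\cdot q_\top-U_\top$. The utility terms telescope:
\begin{equation}\label{eq:sum}
\sum_tp_t=\sum_t\Phi_t\cdot q_t-(m+1)U_1-\sum_GS_G.
\end{equation}
So revenue is at most $W$. Equality forces (S1) and makes all three slacks in each $S_G$ vanish. By \eqref{eq:cycle}, it therefore forces (S2).

Conversely, extend an ordered solution by the even split, and treat $\{\top\}$ as a last group. As in Lemma \ref{lem:det}, the extended rule is ordered and satisfies (S2) for all reports of the others. Define payments by $U_1=0$ and $\sigma(t+1,t)=0$. Then $\sigma(T,L)=0$ by \eqref{eq:cycle}, so revenue is $W$ by \eqref{eq:sum}.

It remains to check incentives. Within a group, $H$ is indifferent between the two contracts. For $L$, \eqref{eq:up} and (S2) give
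\[
(\nu+2)\,\sigma(L,H)=(\nu+2)(u_H-u_L)\cdot(q_H-q_L)=(\Phi_H-\Phi_L)\cdot(q_H-q_L).
\]
This is zero if another bidder has type $\top$. Otherwise it equals $2-q_H(X(L))-q_L(X(H))\ge0$.

Now let $G'$ be the group whose lowest type is $T$. Type $T$ is indifferent among the contracts of $L$, $H$ and $T$, and weakly prefers them to every contract in $G'$. Quantities in $G'$ are weakly larger than those of $L$ and $H$. By single crossing, all types above $T$ weakly prefer $T$'s contract to those of $L$ and $H$. Likewise, all types below $T$ weakly prefer the contracts of $L$ and $H$ to every contract in $G'$. Chaining these comparisons across groups gives all remaining incentive constraints. Participation follows because every type can imitate type $1$.
\end{proof}

\textbf{From circuits to puzzles.} A \emph{succinct circuit} $\Gamma$ is an acyclic Boolean circuit with gates labeled by $\{0,1\}^r$ and a designated output gate. Each gate is a free input, a constant, or a NOT, AND or OR of at most two predecessors. It is described by an ordinary circuit that maps a label to that gate's kind and predecessors. Deciding whether some choice of the free inputs makes the output $1$ is NEXP-complete. For circuits without free inputs, it is EXP-complete \citep[Section 20.1]{papa}.

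I consider $\Gamma$ with or without an \emph{output constraint}. An \emph{evaluation} assigns bits to the gates so that every gate's rule is obeyed and, under the output constraint, the output is $1$. Call $y\in\{0,1\}^3$ \emph{consistent} with labels $v=(v_1,v_2,v_3)$ if:
\begin{enumerate}
\item[(i)] $y_a=y_b$ whenever $v_a=v_b$;
\item[(ii)] if $v_1$ is not a free input and all its predecessors are among $v_2,v_3$, then $y_1$ is what this gate computes from the corresponding entries of $y$;
\item[(iii)] under the output constraint, $y_1=1$ if $v_1$ is the output gate.
\end{enumerate}
Build a polynomial-size circuit $C$ that reads $v$ and has eight output gates, one for each $y$, telling whether $y$ is consistent with $v$. Let $w$ list a claimed value for each non-input gate of $C$. Write $z=(v,w)\in\{0,1\}^N$, and let $V_a$ be the set of $r$ coordinates that hold $v_a$.

Let $D(z,y)$ be the disjunction of the following conjunctions of literals, which I call \emph{terms} and number $1,\dots,R$. There is one term for each way in which a claimed gate value can disagree with the values that $z$ gives its predecessors. There is also, for each $b\in\{0,1\}^3$, a term saying that $y=b$ and that $w$ claims $b$ is consistent. If $w$ is correct, $D(z,y)$ holds exactly when $y$ is consistent with $v$. If $w$ is incorrect, it holds for every $y$.

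The puzzle has $n=N+4$ bidders: $N$ \emph{readers}, three \emph{selectors} and a \emph{clerk}. Each has a single group of two types, which I relabel as bits $0<1$. The readers' bits form $z$, and the selectors' bits form $s=(s_1,s_2,s_3)$. Let $s^*=(1,1,1)$, and let $s^a$ be $s^*$ with its $a$th entry changed to $0$.

Admissible quantities represent messages. Reader $i$ sends an index $j_i\in\{0,\dots,R\}$ and a \emph{flag} $b_i\in\{0,1\}$. He may use an index $j_i\ge1$ only if his bit $z_i$ does not contradict term $j_i$. If $j_i=0$, he is \emph{silent}. Selector $a$ sends a flag $y_a$ and is never silent. Each message has a code in $\mathbb N^{11}$. Reader $i$'s code is
\[
\bigl(j_i,\ j_i^2,\ b_i\one[i\notin V_1],\ b_i\one[i\notin V_2],\ b_i\one[i\notin V_3],\ 0,\dots,0\bigr).
\]
Selector $a$'s code has $(s_a,y_a)$ in positions $4+2a$ and $5+2a$, and zeros elsewhere. Read codes as integers in base $\beta=NR^2+1$, so that they add without carries, and let $M=\beta^{11}$. The quantity representing a message is $\ell M$ plus its code. The puzzle comes in two versions, which differ in the level $\ell$:
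\begin{center}
\begin{tabular}{lcc}
 & flag $0$ & flag $1$\\ \hline
bit $1$, or silent & $2$ & $4$\\
bit $0$ and not silent, deterministic version & $1$ & $3$\\
bit $0$ and not silent, lottery version & $1$ & $5$
\end{tabular}
\end{center}
Set $Q=5nM$, which exceeds any total that the readers and selectors can receive. A quantity $x\in\{1,\dots,Q\}$ is admissible for either type of the clerk if the digits
$(d_1,d_2,c_1,c_2,c_3,s_1,y_1,s_2,y_2,s_3,y_3)$
of $(Q-x)\bmod M$ have $s,y\in\{0,1\}^3$ and pass two checks:
\begin{enumerate}
\item[(C1)] if $s=s^*$, then $(d_1,d_2)=(Nj,Nj^2)$ for some term $j\ge1$ that $y$ does not contradict;
\item[(C2)] if $s=s^a$, then $d_1=0$ and $c_a=(N-r)y_a$.
\end{enumerate}
When all units are sold, these digits are the sum of the others' codes. In the deterministic version, every test is $\one[x\ge3M]$, which returns the flag of a message. In the lottery version, the tests may be any strictly increasing functions.

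\begin{lemma}\label{lem:circuit}
In both versions:
\begin{enumerate}
\item[(a)] If $\Gamma$ has an evaluation, the puzzle has a solution. In the deterministic version, it has a monotone one.
\item[(b)] Take a solution, and suppose that it is deterministic or that $\Gamma$ has no free inputs. Then $\Gamma$ has an evaluation. At a profile computable in polynomial time from $\Gamma$, selector $1$'s flag equals the output of this evaluation with probability one.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $g$ be an evaluation. Put $y_a(z)=g(v_a)$, and let $j(z)$ be a term satisfied by $(z,y(z))$. In the deterministic version, selector $a$ always sends $y_a(z)$. At $s^*$, all readers send index $j(z)$ and flag $0$. At any other $s$ they are silent with flag $0$, except that at $s^a$ the readers outside $V_a$ copy selector $a$'s flag. The clerk takes the remaining units.

Both checks pass, so (S1) holds. No flag depends on its sender's own bit, and the clerk's quantity does not depend on his bit, so (S2) holds. Raising a bidder's bit raises his level by one if he is a selector or a non-silent reader. Otherwise it leaves his quantity unchanged. So the solution is monotone.

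In the lottery version, make one change. A selector or non-silent reader with bit $0$ randomizes his flag, so that his expected test value equals the test value of the quantity he would get with bit $1$. This is possible because levels $2$ and $4$ lie between levels $1$ and $5$. At $s^a$, readers outside $V_a$ copy the realized flag of selector $a$. Its distribution depends only on $g(v_a)$, so (S2) still holds for them. At $s^*$ the selectors do not randomize, and (C1) ignores the readers' flags. So (S1) still holds.

(b) Fix the clerk's bit at $0$. At $s^a$, (C2) forces all readers to be silent, and those outside $V_a$ to share selector $a$'s flag. A silent reader has two possible quantities. They do not depend on his bit and have different test values. So by (S2), flipping $z_i$ for $i\notin V_a$ does not change $\Pr(y_a=1)$ at $s^a$. Selector $a$'s expected test value at $s^a$ therefore depends only on $v_a$. By (S2) for this selector, the same is true at $s^*$. His two quantities at $s^*$ have different test values, so at $s^*$
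\[
\Pr(y_a=1)=g_a(v_a)
\]
for some function $g_a:\{0,1\}^r\to[0,1]$.

At $s^*$, (C1) gives $\sum_i(j_i-j)^2=0$. All readers thus name the same term $j$, which neither $z$ nor $y$ contradicts. Hence $D(z,y)$ holds with probability one. Taking $w$ correct, $y$ is consistent with $v$ with probability one.

Choosing $v_1=v_2=v_3$ shows that $g_1=g_2=g_3$; call this function $g$. By hypothesis, $g$ takes values in $\{0,1\}$ at the free inputs, if there are any. Proceed through the other gates in topological order, taking $v_1$ to be the gate and $v_2,v_3$ to include its predecessors. Condition (ii) shows that $g(v_1)$ is the bit that the gate computes. With (iii), this makes $g$ an evaluation. The required profile has $s=s^*$, every $v_a$ equal to the output gate, and $w$ correct.
\end{proof}

\textbf{Identical bidders.} I next let each bidder's type determine which of the $n$ \emph{roles} above he plays. Denote the supply and admissible sets of the puzzle above by $Q_0$ and $X_\rho(b)$, where $\rho\in\{1,\dots,n\}$ is the role and $b$ is the bit. The new puzzle has $n$ identical bidders with types $(\rho,b)$, ordered lexicographically, and one group per role. Put
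\[
\Lambda=7n^4Q_0,\qquad Q=Q_0+n^3\Lambda^4,\qquad \epsilon_j=\Lambda+j\Lambda^2+j^2\Lambda^3,\qquad h^*(\rho)=n^2+n\rho-\tfrac{n(n+1)}2.
\]
A quantity in $\{1,\dots,Q\}$ is admissible for $(\rho,b)$ if it has one of the forms
\[
x+h^*(\rho)\Lambda^4,\qquad \epsilon_j+h\Lambda^4,\qquad Q_0-(n-1)\epsilon_j+h\Lambda^4,
\]
where $x\in X_\rho(b)$, $j\in\{1,\dots,n\}\setminus\{\rho\}$ and $h\in\mathbb Z$. Given tests $\kappa_\rho$ for the new puzzle, common to all bidders, give role $\rho$ in the old puzzle the test $x\mapsto\kappa_\rho(x+h^*(\rho)\Lambda^4)$.

\begin{lemma}\label{lem:sym}
Any solution of the new puzzle gives a solution of the old one by fixing bidder $i$'s role to be $i$ and subtracting $h^*(i)\Lambda^4$ from his quantity. If the old puzzle has a solution, the new one has an ordered solution, which is monotone if the old solution is.
\end{lemma}
\begin{proof}
Suppose admissible quantities sum to $Q$. Write each in one of the three forms and collect the coefficients of $1,\Lambda,\Lambda^2,\Lambda^3$. They differ from $Q_0,0,0,0$ by less than $\Lambda$, so successive reduction modulo $\Lambda$ shows that they equal $Q_0,0,0,0$. By the coefficient of $\Lambda$, either all bidders use the first form, or one uses the third and the other $n-1$ use the second. In the latter case, the coefficients of $\Lambda^2$ and $\Lambda^3$ force everyone to use the same $j$, by the sum of squares argument above. Then nobody has role $j$. So when roles are distinct, everyone uses the first form. This proves the first claim.

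For the second, let $h_i=n^2+n\rho_i-\sum_l\rho_l$. These numbers are positive and sum to $n^3$. If roles are distinct, then $h_i=h^*(\rho_i)$; use the old solution, adding $h_i\Lambda^4$ to bidder $i$'s quantity. Otherwise, let $j$ be the lowest missing role. Give bidder $1$ the quantity $Q_0-(n-1)\epsilon_j+h_1\Lambda^4$ and each other bidder $\epsilon_j+h_i\Lambda^4$, regardless of the bits. This satisfies (S1) and (S2). In all cases $|x_i-h_i\Lambda^4|<\Lambda^4/2$, and raising $\rho_i$ raises $h_i$ by at least one. So the solution is ordered, and it is monotone if the old one is.
\end{proof}

\textbf{Completing the proof.} Both puzzles have polynomially bounded supply and can be constructed in polynomial time. I first use the old puzzle, which gives three types per bidder. Its solutions are all ordered, since each bidder has one group.

For part (a) of the theorem, impose the output constraint and apply Lemma \ref{lem:det} to the deterministic version. By Lemma \ref{lem:circuit}, a deterministic auction can earn $W$ if and only if some choice of free inputs makes the output of $\Gamma$ equal to $1$.

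For part (b), take $\Gamma$ without free inputs, impose the output constraint, and apply Lemma \ref{lem:lot} to the lottery version. By Lemma \ref{lem:circuit}, an auction can earn $W$ if and only if the output of $\Gamma$ is $1$.

For part (c), take $\Gamma$ without free inputs and drop the output constraint. Now $\Gamma$ has exactly one evaluation, so the optimal revenue is $W$ in either version. Every optimal auction therefore restricts to a solution. At the profile from Lemma \ref{lem:circuit}(b), every allocation it can select reveals the output of $\Gamma$. The last claim of (c) follows from the time hierarchy theorem.

For identical bidders, run the same arguments on the new puzzle, using Lemma \ref{lem:sym} to pass between the two. In the deterministic version, take $\kappa_\rho(x)=\one[x\ge3M+h^*(\rho)\Lambda^4]$. In the lottery version, take the tests from Lemma \ref{lem:lot}. Their translates are strictly increasing, which is all that Lemma \ref{lem:circuit} requires. \qed

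\section{Tractable cases}

I close by locating the source of the difficulty for deterministic auctions.

\begin{theorem}\label{th:easy}
Under Assumption \ref{ass}, there is an optimal deterministic auction whose outcome at any profile can be computed in polynomial time if:
\begin{enumerate}
\item[(a)] every $J_i(\cdot,t)$ is concave; or
\item[(b)] every bidder has at most two types; or
\item[(c)] there are two bidders.
\end{enumerate}
With three bidders, deciding whether some deterministic auction earns at least a given amount is NP-complete.
\end{theorem}

Cases (a)--(c) adapt known methods, those of \citet{toikka}, \citet{mr} and \citet{pp}, respectively. They show that, in the deterministic part of Theorem \ref{th:hard}(c), quasi-concavity cannot be replaced by concavity, nor three types by two.

\paragraph{Proof of Theorem \ref{th:easy}.} A bidder's payment is determined by his allocations at his report and at lower reports, so it suffices to compute allocations.

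(a) Iron each unit separately, setting
\[
\tilde\phi_i(j,t)=\max_{a\le t}\min_{b\ge t}\E[\Delta J_i(j,\theta_i)\mid a\le\theta_i\le b].
\]
This is the projection of $\Delta J_i(j,\cdot)$ onto the non-decreasing functions \citep{bbbb}. By concavity, it is non-increasing in $j$. Rank pairs by these scores, with ties broken as before, and award the positive ones among the top $Q$. Pair $(i,j)$ is awarded exactly when its score is positive and at most $Q-j$ pairs of other bidders rank above it. Given $\theta_{-i}$, the types who get unit $j$ thus form an upper level set of $\tilde\phi_i(j,\cdot)$. Lemma \ref{lem:proj}, applied to each unit separately, shows that revenue equals the expected sum of awarded scores and that no deterministic auction earns more.

(b) With two types, $\Delta J_i(x,2)=\Delta u_i(x,2)>\Delta u_i(x,1)>\Delta J_i(x,1)$. Since $J_i$ has strictly increasing differences, any pointwise maximizer of $\sum_iJ_i$ has $x_i$ non-decreasing in $\theta_i$, and is therefore optimal.

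(c) Use the binary variables $\one[x_1(\theta)\ge j]$ and $\one[Q-x_2(\theta)\ge j]$, of which there are polynomially many, as we may assume $Q\le 2k$. The objective \eqref{eq:rev} is affine in them. The cap fixes some of them, and every other constraint says that one variable is at most another. This is a maximum-weight closure problem, which reduces to a minimum cut \citep{picard}.

With three bidders the problem is in NP, since an allocation rule has polynomial size. For hardness, I reduce from $3$-coloring a graph on vertices $1,\dots,m$, where $m\ge2$. Let $M=(m+1)^2$ and $Q=16M$. Bidders $1$ and $2$ have the vertices as their types, in a single group. Their admissible quantities at types $t_1$ and $t_2$ are, respectively,
\[
c_1M+t_1\qquad\text{and}\qquad 4c_2M+(m+1)t_2,\qquad c_1,c_2\in\{1,2,3\}.
\]
The sum of these is below $Q$ and determines $(c_1,c_2,t_1,t_2)$. Bidder $3$ has one group of two types. For both, the remainder is admissible unless $t_1=t_2$ and $c_1\ne c_2$, or $t_1$ is adjacent to $t_2$ and $c_1=c_2$. All tests are $\lfloor x/M\rfloor/Q$.

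In a monotone solution, (S2) makes $c_1$ a function of $t_2$ alone and $c_2$ a function of $t_1$ alone. The profiles with $t_1=t_2$ make these the same function, and the profiles of adjacent vertices make it a proper coloring. Conversely, a proper coloring $\chi$ gives the monotone solution $c_1=\chi(t_2)$, $c_2=\chi(t_1)$. Lemma \ref{lem:det} completes the reduction. \qed

\end{document}
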